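\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lg}{\mathcal{L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Reactive Controller Synthesis is Undecidable on Open Sets]
{Reactive Controller Synthesis is Undecidable \\ on Open Sets of Single-Input Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask whether the undecidability of controller synthesis disappears under a small change of the model. We consider $C^2$ discrete-time plants of dimension $n\ge 3$ with one real input, near an equilibrium whose linearization is controllable. Safety and reachability specifications are given by finite automata that react to an adversarial environment. For every such plant, we exhibit $2n+9$ half-spaces and one reduction of the halting problem to controller synthesis that is correct for all plants and regions in a $C^2$ neighborhood. The perturbed model is fixed and known to the controller, and the simulation takes place in a bounded set. It follows that no synthesis algorithm is complete for generic, or for almost all, models. Finally, we apply the result to incrementally stable plants. Synthesis via approximate bisimulation solves all the realizable reachability instances that we construct, but the precision it needs has no computable lower bound.
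\end{abstract}

\maketitle

\section{Introduction}

Most methods for synthesizing controllers from logical specifications replace the plant by a finite model. An exactly equivalent finite model is available only in special cases, such as controllable linear systems observed through boxes in Brunovsky coordinates~\cite{TP06}. Approximate bisimulation~\cite{GP07} provides models of any precision for incrementally stable systems~\cite{PGT08,GPT10}, and Girard~\cite{Gir10} showed how to use them for safety and reachability. The controller obtained at precision $\varepsilon$ is correct, and it is at least as good as the best controller for the specification contracted by $2\varepsilon$. It approaches the best controller for the original specification provided the problem is robust, that is, provided the answer does not jump at $\varepsilon=0$. This proviso is left as an assumption in~\cite{Gir10}, which ends by proposing an extension to temporal logic.

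Some proviso is necessary, because the exact problems are undecidable for simple classes of systems~\cite{Moo91,KCG94,HKPV98}. However, these reductions store data in the digits of a real number and rely on the exact values of the coefficients. It has therefore been argued that undecidability is an artifact of over-precise modeling, and robust instances have been shown to be decidable in several settings~\cite{Fra99,AB01,Rat14,Liu17}. A non-robust specification is easy to write down. One could still hope that, unless the model has been finely tuned, such specifications can be recognized or treated by other means. This would give an algorithm that terminates for almost every model, as is known for the termination of linear loops~\cite{NT26}.

We show that this hope fails for reactive specifications. Take any $C^2$ plant of dimension $n\ge3$ with one real input, restricted if necessary to a small interval, and an equilibrium with controllable linearization. We construct $2n+9$ half-spaces and associate with each two-counter machine a reachability specification and a safety specification. The first is realizable if and only if the machine halts, and the second if and only if it does not. The same specifications work for every model obtained by a $C^2$-small change of the plant and of the regions. Thus, undecidability holds on an open set of models. This applies in particular around every stable controllable single-input linear system of dimension at least three.

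The difficulty is that a perturbation destroys every exact relation between different operations, so that data can be neither copied nor pushed on a stack and later popped. We use two identities that survive. A region and its complement have the same boundary, and the feedback that keeps the state on this boundary has an invariant hypersurface. On that hypersurface, a suitable coordinate is multiplied by exactly ten at each step, which removes the first letter of a queue stored in its digits. Small departures from the hypersurface append letters. They can be measured only approximately, but the relative error is bounded independently of their size, and this is enough to determine the new content of the queue.

The closest earlier results concern other kinds of robustness. In~\cite{HR00}, undecidability survives the replacement of trajectories by tubes, and in~\cite{AB01} it survives the limit of vanishing noise. In both cases the model itself is exact. The simulations of~\cite{GCB08} tolerate perturbations of the dynamics, but they keep configurations far apart in an unbounded state space. To our knowledge, no reduction on a bounded state space was known to hold on an open set of models. The idea of letting one player simulate a machine while the other may stop and check is borrowed from timed games (see e.g.~\cite{BBR05}). The analytic tools are the graph transform~\cite{HPS77}, the conjugacy of expanding maps~\cite{Shu69} and the classical bounded distortion argument. We prove the versions that we need.

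\section{Preliminaries}

We use the framework of~\cite{Gir10}.

\begin{definition}
A \emph{transition system} $T=(Q,L,\delta,O,H)$ has a set of states $Q$, a set of actions $L$, a non-empty set of successors $\delta(q,l)\subseteq Q$ for each state $q$ and action $l$, a metric space of outputs $(O,d)$ and an output map $H:Q\to O$.
\end{definition}

A \emph{strategy} chooses an action as a function of the past and present states. The environment then chooses a successor. The resulting trajectories are the \emph{plays} of the strategy.

Let $O_t\subseteq O_s\subseteq O$. The safety specification $O_s$ is \emph{realizable} from $q$ if some strategy keeps the outputs of all plays from $q$ in $O_s$. We denote by $J^*(T,O_s,O_t,q)$ the least $N$ such that some strategy brings all these plays to $O_t$ in at most $N$ steps, without leaving $O_s$ before. It is $+\infty$ if there is no such $N$. The reachability specification $(O_s,O_t)$ is \emph{realizable} from $q$ if $J^*$ is finite. For both specifications, the static controllers of~\cite{Gir10} do as well as strategies: it suffices to choose actions that preserve realizability, or that decrease $J^*$.

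An \emph{$\varepsilon$-approximate bisimulation} between $T_1$ and $T_2$ is a relation $R\subseteq Q_1\times Q_2$ such that related states have outputs within distance $\varepsilon$, and each transition from one of them is matched by a transition from the other with the same action and a related successor. We write $T_1\sim_\varepsilon T_2$ if, in addition, every state of either system is related to some state of the other. The \emph{contraction} $C_\varepsilon(O')$ is the set of outputs whose closed $\varepsilon$-ball is contained in $O'$. The following result, used only in Section~\ref{sec:app}, is contained in \cite[Theorem 4.4 and proof of Theorem 4.5]{Gir10}.

\begin{theorem}\label{th:girard}
Let $T_1\sim_\varepsilon T_2$ with relation $R$. For $q_1\in Q_1$, let $\hat J(q_1)$ be the minimum of $J^*(T_2,C_\varepsilon(O_s),C_\varepsilon(O_t),q_2)$ over the states $q_2$ related to $q_1$. Then
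$$
J^*(T_1,O_s,O_t,q_1)\le \hat J(q_1)\le J^*(T_1,C_{2\varepsilon}(O_s),C_{2\varepsilon}(O_t),q_1).
$$
\end{theorem}

We use the maximum norm on $\R^n$ and the induced norms on matrices and rows. The standard basis is $e_1,\dots,e_n$. A function is \emph{periodic} if it is invariant under integer translations of its arguments. For a finite or infinite word $w=w_1w_2\dots$ over $\{0,1\}$, we write $|w|$ for its length and
$$
[w]=\sum_i w_i10^{-i}\in[0,1/9].
$$

\section{Controller Synthesis for Reactive Specifications}

\subsection{Problem Formulation}

\begin{definition}
A \emph{model} consists of a plant $x_{t+1}=f(x_t,u_t)$, where $f:\R^n\times U\to\R^n$ is $C^2$ and $U$ is a compact interval, an initial state $x_0$, and \emph{regions} $P_i=\{x\mid h_i(x)\ge0\}$, $i=1,\dots,k$, where the $h_i$ are $C^2$.
\end{definition}

A \emph{literal} is one of the symbols $P_i$ and $\neg P_i$. A \emph{guard} is a conjunction of literals, which may be empty or contradictory.

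\begin{definition}
A \emph{task} $\A$ consists of a finite set of locations $Z$, a finite set of announcements $\Lambda$, non-empty sets of successors $\delta_\A(z,\lambda)\subseteq Z$, an initial location $z_0$, a guard for each location and a set of target locations.
\end{definition}

A task is a finite object that contains no numerical information about the model. Together, a model and a task define a transition system $T$ with states $(x,z)\in\R^n\times Z$, actions $(u,\lambda)\in U\times\Lambda$ and successors
$$
\delta((x,z),(u,\lambda))=\{f(x,u)\}\times\delta_\A(z,\lambda).
$$
The output is the state. The distance between $(x,z)$ and $(x',z')$ is $\|x-x'\|$, increased by $1$ if $z\ne z'$. The safe set $O_s$ consists of the pairs $(x,z)$ such that $x$ satisfies the guard of $z$, and $O_t$ consists of those for which $z$ is also a target. We call $\A$ a \emph{safety task} or a \emph{reachability task} according to the specification considered, and realizability always refers to the state $(x_0,z_0)$. Encoding locations and announcements by Boolean variables turns a task into a reactive specification in linear temporal logic. Our negative results therefore apply to that logic as well.

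\begin{assumption}\label{as}
We have $n\ge3$, and $f(x^*,u^*)=x^*$ for some $x^*$ and some $u^*$ in the interior of $U$. The pair $A=\partial_xf(x^*,u^*)$, $B=\partial_uf(x^*,u^*)$ is controllable, and $f(x^*,u)\ne x^*$ for all $u\in U\setminus\{u^*\}$.
\end{assumption}

Since $B\neq0$, the last condition holds for linear plants, and it holds for any plant once $U$ is small enough. Fix a closed ball $X$ centered at $x^*$ whose interior contains $f(x^*,U)$. A model $(\tilde f,x_0,\tilde h)$ is \emph{$\nu$-close} to $(f,x^*,h)$ if $\|x_0-x^*\|\le\nu$ and the $C^2$ norms of $\tilde f-f$ on $X\times U$ and of each $\tilde h_i-h_i$ on $X$ are at most $\nu$.

Two-counter machines are taken to be deterministic and are started with both counters at zero. Their halting problem is undecidable~\cite{Min67}. We can now state the main result.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as}, there exist affine functions $h_1,\dots,h_{2n+9}$, a number $\nu>0$, and an algorithm that maps each two-counter machine $\M$ to a reachability task $\A^r_\M$ and a safety task $\A^s_\M$, such that the following holds for every model that is $\nu$-close to $(f,x^*,h)$.
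\begin{enumerate}
\item $\A^r_\M$ is realizable if and only if $\M$ halts. In that case, the optimal entry time is at least the running time of $\M$, and $(C_\varepsilon(O_s),C_\varepsilon(O_t))$ is realizable for some $\varepsilon>0$.
\item $\A^s_\M$ is realizable if and only if $\M$ does not halt.
\end{enumerate}
\end{theorem}

The order of the quantifiers is essential: $\nu$ does not depend on the machine, and the tasks do not depend on the perturbation. The rest of this section reduces all the perturbed models to a common form. The tasks are constructed in Section~\ref{sec:sim}.

\subsection{Choice of the Regions}\label{sec:regions}

By controllability, there are an invertible matrix $S$ and a row $K$ such that, for any $r>0$, the change of variables
$$
x=x^*+rS\xi,\qquad u=u^*+r(KS\xi+v)
$$
turns the linearized plant into $f_0(\xi,v)=(\xi_2,\dots,\xi_n,v)$. In these coordinates, the functions $h_i$ are the $2n$ functions $\xi_j\pm0.3$, the five functions $\xi_n-c$ with $c\in\{-0.02,0.02,0.08,0.12,0.25\}$, and the four functions
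$$
\ell_{ab}(\xi)=(\xi_n-10\xi_{n-1}+b)+1000(\xi_{n-1}-10\xi_{n-2}+a),\qquad a,b\in\{0,1\}.
$$

We define three \emph{zones} by guards. For the unperturbed regions, and up to boundaries, the \emph{zone of digit} $a\in\{0,1\}$ is given by $\|\xi\|\le0.3$ and $|\xi_n-a/10|\le0.02$. The \emph{exit zone} is given by $\|\xi\|\le0.3$ and $\xi_n\ge0.25$. In a perturbed model, the zones are the subsets of $X$ defined by the same guards, and $\tilde\ell_{ab}$ denotes the perturbation of $\ell_{ab}$.

Let $\eta>0$ be a sufficiently small number depending only on $n$. The constants in the notation $O(\cdot)$ also depend only on $n$. We choose $r$, and then $\nu\le r$, as follows.

By Assumption~\ref{as} and compactness, $\|f(x^*,u)-x^*\|\ge c|u-u^*|$ on $U$ for some $c>0$. A transition of $\tilde f$ between two states with $\|\xi\|\le1/2$ therefore uses an input with $|v|\le\bar v$, where $\bar v\ge1$ does not depend on $r$. As $r\to0$, the plant $f$, written in the new coordinates, converges to $f_0$ in $C^2$ on $[-1/2,1/2]^n\times[-\bar v,\bar v]$. Hence, for small enough $r$ and $\nu$:
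\begin{itemize}
\item this set corresponds to a subset of $X\times U$, on which $\tilde f-f_0$ and the $\tilde\ell_{ab}-\ell_{ab}$ have $C^2$ norm at most $\eta$ in the new coordinates;
\item all successors of states with $\|\xi\|\le1/2$ lie in $X$, and $|\tilde h_i-h_i|\le\eta$ on $X$;
\item the initial state satisfies $\|\xi_0\|\le0.01$.
\end{itemize}
In particular, the zones lie in $\|\xi\|\le0.3+\eta$, and a transition between zones has $|v|\le0.4$.

It is convenient to extend the model to the whole space. Using a fixed cut-off function, we find a map
\begin{equation}\label{eq:F}
F=f_0+g
\end{equation}
that equals $\tilde f$ on $[-0.4,0.4]^{n+1}$, where $g$ is periodic with $C^2$ norm $O(\eta)$. The four boxes
$$
\mathcal B_{ab}=\{\xi\mid \|\xi\|\le0.4,\ |\xi_{n-2}-a/10|\le0.03,\ |\xi_{n-1}-b/10|\le0.03\}
$$
are disjoint. Thus, there is also a periodic function $\gamma$ with $C^2$ norm $O(\eta)$ that equals $\tilde\ell_{ab}-\ell_{ab}$ on each $\mathcal B_{ab}$. We set
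\begin{equation}\label{eq:l}
\ell=\ell_{00}+\gamma .
\end{equation}

\subsection{A Normal Form for Perturbed Models}

Without perturbation, $\ell$ compares two consecutive departures from the rule ``multiply the last coordinate by ten''. The next result shows that this remains true after perturbation, for a suitable coordinate and however small the departures are.

\begin{theorem}\label{th:normal}
Let $F$ and $\ell$ be given by \eqref{eq:F} and \eqref{eq:l}, with $\eta$ small enough. There is a continuous function $\pi:\R^n\to\R$ with the following properties.
\begin{enumerate}
\item The function $\pi(\xi)-\xi_n$ is periodic and $O(\eta)$.
\item For each $\xi$, the map $v\mapsto\pi(F(\xi,v))$ is an increasing bijection of $\R$.
\item Let $\xi'=F(\xi,v)$ and $D=\pi(\xi')-10\pi(\xi)$, with $|D|\le1$. There is $m=1000+O(\eta)$ such that, for every $\xi''=F(\xi',v')$, the number $\ell(\xi'')$ has the sign of $D'+mD$, where $D'=\pi(\xi'')-10\pi(\xi')$.
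\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: an invariant hypersurface.}
We have
$$
\ell(F(\xi,v))=v-10\xi_n+1000(\xi_n-10\xi_{n-1})
$$
up to a periodic term of $C^2$ norm $O(\eta)$. By the implicit function theorem, $\ell(F(\xi,v))$ has the sign of $v-G(\xi)$, where $G(\xi)=10\xi_n-1000(\xi_n-10\xi_{n-1})$ up to a term of the same kind.

Let $N\xi=(\xi_2,\dots,\xi_n,10\xi_n)$ and $\Psi(\xi,s)=F(\xi,10\xi_n+s)$. Then $\Psi(\xi,s)-N\xi-se_n$ is periodic with $C^2$ norm $O(\eta)$, and so is the function $\rho$ defined by
\begin{equation}\label{eq:rho}
G(\Psi(\xi,s))-10\Psi_n(\xi,s)=-1000s+\rho(\xi,s).
\end{equation}
We look for a periodic function $\varphi$ such that
\begin{equation}\label{eq:fix}
\varphi(\xi)=\frac{\rho(\xi,\varphi(\xi))-\varphi(\Psi(\xi,\varphi(\xi)))}{1000}.
\end{equation}

Let $\|\varphi\|_*$ be the maximum of $\sup|\varphi|$, $\sup\|\mathrm D\varphi\|$ and the Lipschitz constant of $\mathrm D\varphi$. There is a constant $C$ such that $\|\rho(\cdot,\varphi(\cdot))\|_*\le C\eta$ whenever $\|\varphi\|_*\le1$. The periodic $C^1$ functions with $\|\varphi\|_*\le C\eta$ form a complete space for the uniform distance, by the Arzel\`a--Ascoli theorem.

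For $\varphi$ in this space, the derivative of $\Psi(\cdot,\varphi(\cdot))$ has norm at most $11$ and Lipschitz constant at most $1$. The right-hand side of \eqref{eq:fix} therefore has $\|\cdot\|_*$ norm at most $(1+122)C\eta/1000$. It is periodic because $N$ has integer entries. As a function of $\varphi$, it has Lipschitz constant $(1+O(\eta))/1000$ for the uniform distance. Hence \eqref{eq:fix} has a solution in this space. We set $\Phi(\xi)=\Psi(\xi,\varphi(\xi))$. The map $\Phi-N$ is periodic and $\|\Phi-N\|_*=O(\eta)$.

Write two consecutive transitions as
$$
\xi'=\Psi(\xi,\varphi(\xi)+d),\qquad \xi''=\Psi(\xi',\varphi(\xi')+d').
$$
By \eqref{eq:rho}, with $s=\varphi(\xi)+d$,
$$
v'-G(\xi')=d'+\big(\varphi(\Psi(\xi,s))+1000s-\rho(\xi,s)\big).
$$
The term in parentheses vanishes at $d=0$ by \eqref{eq:fix}, and its derivative in $d$ is $1000+O(\eta)$. Thus,
\begin{equation}\label{eq:mu}
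\ell(\xi'')\text{ has the sign of }d'+\mu d,
\end{equation}
where $\mu=1000+O(\eta)$ does not depend on $d'$.

\smallskip
\emph{Step 2: the coordinate $\pi$.}
Define
$$
\pi(\xi)=\lim_{k\to\infty}10^{-k}(\Phi^k(\xi))_n=\xi_n+\sum_{k\ge0}10^{-k-1}(\Phi-N)_n(\Phi^k(\xi)).
$$
This function is continuous and satisfies (1) and $\pi\circ\Phi=10\pi$.

Call a vector $w\ne0$ \emph{steep} if $\|w\|\le2|w_n|$. If $w=p-p'$ is steep, then $\Phi(p)-\Phi(p')=(N+O(\eta))w$ is steep, with last coordinate $(10+O(\eta))w_n$. The last coordinate of $\Phi^k(p)-\Phi^k(p')$ therefore keeps its sign and is unbounded. It differs from $10^k(\pi(p)-\pi(p'))$ by $O(\eta)$, so $\pi(p)-\pi(p')$ has the sign of $w_n$. Since $F(\xi,v)-F(\xi,\hat v)=(v-\hat v)(e_n+O(\eta))$, the map in (2) is strictly increasing. It is onto by (1).

\smallskip
\emph{Step 3: distortion.}
If $d=0$, then $D=0$ and $D'$ has the sign of $d'$, so (3) follows from \eqref{eq:mu}. Let $d\ne0$. As $D=d+O(\eta)$, we have $|d|\le2$. By \eqref{eq:mu} and (2), it is enough to prove that the particular choice $d'=-\mu d$ gives $D'=-(1000+O(\eta))D$. For that choice, let
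$$
p_k=\Phi^{k+1}(\xi'),\qquad w^k=p_k-\Phi^{k+2}(\xi),\qquad \hat w^k=\Phi^k(\xi'')-p_k .
$$
Then
$$
w^0=d\,(e_{n-1}+10e_n+O(\eta)),\qquad \hat w^0=-\mu d\,(e_n+O(\eta)).
$$
All the vectors $w^k$ and $\hat w^k$ are steep, and their last coordinates are multiplied at each step by a factor between $9$ and $11$. Let $j$ be the first index with $\max(|w^j_n|,|\hat w^j_n|)\ge1$. Summing geometric series gives
\begin{equation}\label{eq:sum}
\sum_{k\le j}\big(\|w^k\|+\|\hat w^k\|\big)=O(1).
\end{equation}

Define rows by $c_j=e_n^\top$ and $c_k=c_{k+1}\mathrm D\Phi(p_k)$ for $k<j$. Write $c_k=\alpha_k(e_n^\top+b_k)$, where the last entry of $b_k$ is zero. We have $e_n^\top N=10e_n^\top$ and $\|b_kN\|=\|b_k\|$. A downward induction gives $\alpha_k\ge9\alpha_{k+1}>0$ and $\|b_k\|\le(\|b_{k+1}\|+O(\eta))/9$. Thus $b_k=O(\eta)$, and $|c_kw|\ge\alpha_k\|w\|/3$ for every steep $w$.

By Taylor's formula at $p_k$, we have $w^{k+1}=\mathrm D\Phi(p_k)w^k+O(\eta\|w^k\|^2)$. Therefore
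$$
c_{k+1}w^{k+1}=\big(1+O(\eta\|w^k\|)\big)\,c_kw^k ,
$$
and the same holds for $\hat w^k$. Multiplying over $k<j$ and using \eqref{eq:sum}, we obtain
$$
w^j_n=(10+O(\eta))\,\alpha_0d,\qquad \hat w^j_n=-(1000+O(\eta))\,\alpha_0d .
$$
By the choice of $j$, it follows that $|\alpha_0d|\ge1/2000$. On the other hand, (1) and $\pi\circ\Phi=10\pi$ give
$$
10^{j+1}D=w^j_n+O(\eta),\qquad 10^jD'=\hat w^j_n+O(\eta).
$$
Taking the quotient yields $D'=-(1000+O(\eta))D$.
\end{proof}

We now return to the perturbed plant. Consider a trajectory $\xi_0,\dots,\xi_t$, $t\geq1$, such that $\xi_0,\dots,\xi_{t-1}$ lie in the zones of digits $a_0,\dots,a_{t-1}$, and $\xi_t$ lies in one of the three zones. Note that $a_0=0$. Define
\begin{equation}\label{eq:Delta}
y_k=\pi(\xi_k),\qquad \Delta_k=(-1)^{k+1}(y_k-10y_{k-1}+a_{k-1}).
\end{equation}
Thus, each step removes the leading digit of $y$ and moves the result by $\Delta$, to the right at odd times and to the left at even times. The following lemma is all that we shall use about the model.

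\begin{lemma}\label{lem:game}
For $\eta$ small enough, the following holds.
\begin{enumerate}
\item If $\xi_t$ lies in the zone of digit $a_t$, then $|y_t-a_t/10|\le0.021$ and $|\Delta_t|\le0.34$. If it lies in the exit zone and $t$ is odd, then $\Delta_t>0$.
\item If $t\ge2$, then $(-1)^{t+1}\tilde\ell_{a_{t-2}a_{t-1}}(\xi_t)$ has the sign of $\Delta_t-m_t\Delta_{t-1}$, for some $m_t$ with $|m_t-1000|\le10^{-4}$.
\item Given $\xi_0,\dots,\xi_{t-1}$, the controller can give $y_t$ any value within $0.015$ of $0$ or of $0.1$, or the value $0.27$. The state $\xi_t$ is then in the interior of the zone of digit $0$, the zone of digit $1$ or the exit zone, respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $y_k$ differs from the last coordinate of $\xi_k$ by $O(\eta)$. Hence $|10y_{t-1}-a_{t-1}|\le0.21$, while $|y_t|\le0.121$ in a digit zone and $y_t\ge0.24$ in the exit zone. This gives (1).

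For (2), let $a=a_{t-2}$ and $b=a_{t-1}$. By periodicity, the points
$$
\xi=\xi_{t-2},\qquad \xi'=\xi_{t-1}+ae_n,\qquad \xi''=\xi_t+ae_{n-1}+(10a+b)e_n
$$
form a trajectory of $F$, with $D=(-1)^t\Delta_{t-1}$ and $D'=(-1)^{t+1}\Delta_t$. Moreover $\xi_t\in\mathcal B_{ab}$, so that $\ell(\xi'')=\ell_{ab}(\xi_t)+\gamma(\xi_t)=\tilde\ell_{ab}(\xi_t)$. Theorem~\ref{th:normal}(3) applies.

For (3), Theorem~\ref{th:normal}(2) provides an input $v=y_t+O(\eta)$. It lies in $[-0.4,0.4]$, so it is admissible and $F=\tilde f$ there. Up to $O(\eta)$, each of the first $n-1$ coordinates of $\xi_t$ is a coordinate of $\xi_0$ or the last coordinate of an earlier state. It is therefore at most $0.13$ in absolute value, and all the inequalities defining the zone hold strictly.
\end{proof}

By Lemma~\ref{lem:game}(2), one of the two literals associated with $\tilde\ell_{a_{t-2}a_{t-1}}$ implies $\Delta_t\ge m_t\Delta_{t-1}$, and the other implies $\Delta_t\le m_t\Delta_{t-1}$. We say that step $t$ is \emph{fast} if $\xi_t$ satisfies the first and \emph{slow} if it satisfies the second. Which literal is which depends only on the parity of $t$. If one of these inequalities is strict, the corresponding literal holds in a neighborhood of $\xi_t$.

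\section{Simulation of Counter Machines}\label{sec:sim}

In the tasks below, the controller announces the zone of the next state, and the guard of the next location requires that zone. Locations record the parity of time and the last three announcements, so a guard can also require the step to be fast or slow. An announcement that breaks one of the rules below leads to a location with a contradictory guard. The initial guard is the zone of digit $0$. Every target location is followed by an absorbing target location whose guard is empty, hence always true.

The only choices of the environment are to \emph{launch tests}. It launches a test at time $t$ by its choice of the location at time $t$. The state $\xi_t$ is therefore the same whether or not the test is launched. A play never returns from a test.

A strategy is \emph{valid} if, in each of its plays, the guards hold up to and including the first target location, or forever if no target is visited.

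\subsection{Tests}

\begin{definition}
In a \emph{sign test} launched at time $t$, all steps after $t$ must be slow. The controller announces digits, except that it may announce the exit zone for an odd time, which leads to a target location.
\end{definition}

\begin{definition}
Let $\Lg$ be a regular language of binary words of length at least $3$. In a \emph{reading test} for $\Lg$ launched at time $t$, the controller announces digits, and $a_ta_{t+1}\dots$ must remain a prefix of a word of $\Lg$. At time $t+1$, the environment may launch a sign test. If it does not, all steps after $t+1$ must be fast. A target location is reached as soon as $a_ta_{t+1}\dots$ is a word of $\Lg$.
\end{definition}

Both tests need only finitely many locations. The first lemma says that they cannot be deceived.

\begin{lemma}\label{lem:sound}
Consider a valid strategy and one of its plays up to time $t\ge1$.
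\begin{enumerate}
\item If a sign test can be launched at time $t$, then $\Delta_t\ge0$.
\item If a reading test for $\Lg$ can be launched at time $t$, then either $|y_t-[w]|\le4\cdot10^{-|w|}$ for some $w\in\Lg$, or $y_t=[w]$ for an infinite word $w$ all of whose finite prefixes are prefixes of words of $\Lg$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\Delta_t<0$, then $\Delta_k\le999^{k-t}\Delta_t<0$ throughout the sign test. By Lemma~\ref{lem:game}(1), the play can neither exit nor stay forever in the digit zones. This proves (1).

In the reading test, $\Delta_{t+1}\ge0$ by (1). Consider the play in which no sign test is launched. Then $0\le999\Delta_k\le\Delta_{k+1}\le0.34$ for $k>t$, as long as the test lasts. Let $w=a_t\dots a_{t+j}$. Iterating \eqref{eq:Delta} gives
$$
10^j|y_t-[w]|\le|y_{t+j}-a_{t+j}/10|+\sum_{i=1}^{j}10^{j-i}\Delta_{t+i}\le0.021+\frac{0.34}{1-10/999}<0.4 .
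$$
If the test ends, this is the first alternative. Otherwise, we let $j\to\infty$.
\end{proof}

The second lemma says that true claims can be established.

\begin{lemma}\label{lem:complete}
Let $y_t=[\omega]$ for an infinite binary word $\omega$. Suppose that the environment launches at time $t$ either a sign test, with $\Delta_t>0$, or a reading test for a language containing a prefix of $\omega$. Then the controller can reach a target in bounded time, each subsequent state lying in the interior of the set defined by its guard.
\end{lemma}

\begin{proof}
For $k>t$, the controller announces $a_k=\omega_{k-t+1}$ and takes $\Delta_k=10^{-3}100^{-j_k}$. Here $j_{t+1}$ is a large integer with the parity of $t+1$. It then decreases by $3$ at each step of a reading test and by $1$ at each step of a sign test. Thus $j_k$ always has the parity of $k$. We take $j_{t+1}$ so large that $\Delta_{t+1}<\Delta_t$ in the first case, and that $j_k$ remains positive until the prefix has been read in the second. The subsequent ratios $\Delta_{k+1}/\Delta_k$ equal $10^6$ or $10^2$, so the steps are strictly fast or strictly slow, as required.

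As long as $j_k\ge0$, we have
$$
\big|y_k-[\omega_{k-t+1}\omega_{k-t+2}\dots]\big|\le\sum_{i=t+1}^k10^{k-i}\Delta_i\le\frac{10}{9}\Delta_k<0.002 .
$$
Hence $|y_k-a_k/10|\le1/90+0.002<0.015$, and Lemma~\ref{lem:game}(3) shows that these moves are possible. In a sign test, $j_k$ reaches $0$ at an even time $k$. The controller then exits with $y_{k+1}=0.27$. This step is strictly slow because $\Delta_{k+1}\le0.27+0.15<999\Delta_k$.
\end{proof}

\subsection{Encoding of Configurations}

We first replace the counters by a queue of \emph{blocks} $00$ and $11$. A \emph{queue machine} has finitely many states, one of which is halting. Each state $p$ carries a word $v(p)$ made of at most two blocks. In configuration $(p,W)$, the machine removes the first block of $W$, appends $v(p)$, and moves to a state determined by $p$ and the removed block.

\begin{lemma}\label{lem:queue}
From $\M$, one can compute a queue machine and a non-halting initial configuration whose run $(p_r,W_r)_{r\ge0}$ halts if and only if $\M$ does. This run is at least as long as that of $\M$, and each $W_r$ is non-empty and contains at most four zeros.
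\end{lemma}

\begin{proof}
Regard $Wv(p)$ as the content of an ordinary queue, in which $v(p)$ is the word put back for the block last removed. Represent the counter values $(i,j)$ by $(11)^i00(11)^j00$. One instruction is performed by one rotation of the queue, in which every removed block is put back, with two exceptions. To increment a counter, put back $1100$ for the block $00$ that ends its run. To test and decrement it, drop the first block $11$ of its run and remember whether there was one. The content always has exactly two blocks $00$, and at most one of them belongs to $v(p)$.
\end{proof}

Each step of this machine will take two time steps. We define words $V_t$ and $s_t$ by
\begin{align*}
V_{2r+1}&=W_r, & s_{2r+1}&=00\,v(p_r)\,01,\\
V_{2r+2}&=W_r\text{ without its first digit}, & s_{2r+2}&=\text{the empty word}.
\end{align*}
The intended trajectory is $y_t=[V_ts_t]$. At even times, a move to the left erases the suffix $s_{t-1}$. The size of this move fixes the scale for the next move to the right, which is allowed to be just large enough to append $v(p_r)$ and the new suffix. Note that $0\le[s_t]<0.0012$.

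\begin{definition}
The \emph{type} of a finite binary word consists of its length modulo $8$ and the list of the positions of its zeros, from left to right, each taken modulo $8$.
\end{definition}

Words with at most four zeros have finitely many types. The words of a given type form a regular language, and the type can be updated when a known digit is removed at the front or appended at the end. The next lemma shows that a rough estimate at the right scale determines a word of known type.

\begin{lemma}\label{lem:type}
Let $V$ be a finite binary word. Let $V'$ be either a finite word of the same type, or an infinite word whose finite prefixes are prefixes of words of that type. Suppose that
$$
y=[V]+10^{-|V|}\theta,\qquad -10^6\le\theta\le0.05,\qquad |y-[V']|\le0.01\cdot10^{-|V'|},
$$
where $10^{-\infty}=0$. Then $V'=V$.
\end{lemma}

\begin{proof}
Suppose that $V'\ne V$. If one word is a proper prefix of the other, the next digit of the longer one is $1$, because it cannot have more zeros than the shorter one. Hence, after padding finite words with zeros, the two words have a first difference at a position $i\le\min(|V|,|V'|)+1$. We have
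$$
|[V']-[V]|\ge\tfrac89\,10^{-i},\qquad |y-[V']|\le0.1\cdot10^{-i}.
$$
Thus $y-[V]$ has the sign of $[V']-[V]$ and absolute value at least $0.7\cdot10^{-i}$.

If $V'_i=1$, this gives $\theta\ge0.07$, a contradiction. If $V_i=1$, there are two cases. Either $|V'|=i-1$, and then $|V|\ge i+7$ because the lengths agree modulo $8$. Or $V'$ has its $k$-th zero at position $i$, for some $k$, and then the $k$-th zero of $V$ is at position $i+8$ or later. In both cases $|V|\geq i+7$, so $\theta\le-0.7\cdot10^7$, again a contradiction.
\end{proof}

\subsection{Construction of the Tasks}

The task $\A^r_\M$ has a main phase, which lasts until a test is launched. In this phase, the controller announces digits. At time $t\ge1$, the location stores the state of the queue machine and the type of $V_t$. They are computed as if each $a_k$, $k\ge1$, were the first digit of $V_k$. An announcement is forbidden if it is incompatible with the stored type or leads to more than four zeros. The remaining rules are as follows.
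\begin{itemize}
\item At times $t=1,2$, the environment may launch a reading test for the single word $V_ts_t0^{12}$.
\item Every step $t\ge3$ must be slow. At each time $t\ge3$, the environment may launch a sign test, or a reading test for
$$
\Lg_t=\{Vs_t0^{12}\mid V\text{ has the stored type}\},
$$
where $s_t$ is determined by the stored state and the parity of $t$.
\item If the block $a_{2r-1}a_{2r}$ leads to the halting state and no test is launched at time $2r$, the location at that time is a target. We call such locations \emph{final}.
\end{itemize}
The task $\A^s_\M$ is the same, except that the final locations have a contradictory guard. Both tasks are computable from $\M$.

The computations rest on two identities. Define
$$
\theta_t=10^{|V_t|}(y_t-[V_t]),\qquad \kappa_t=10^{|V_{t-1}|-1}\Delta_t .
$$
Let $t\geq2$, and suppose that $a_{t-1}$ is the first digit of $V_{t-1}$. For $t=2r+3$ and $t=2r+4$, write $v=v(p_r)$ for the word last appended, so that $|v|\le4$. Equation \eqref{eq:Delta} gives
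\begin{equation}\label{eq:theta}
\theta_t=
\begin{cases}
10^{|v|}(\theta_{t-1}+\kappa_t-[v]) & \text{if $t$ is odd},\\
\theta_{t-1}-\kappa_t & \text{if $t$ is even}.
\end{cases}
\end{equation}
For $t\ge3$, the inequality $\Delta_t\le m_t\Delta_{t-1}$ is equivalent to
\begin{equation}\label{eq:slow}
\kappa_t\le
\begin{cases}
(m_t/10)\,\kappa_{t-1} & \text{if $t$ is odd},\\
(m_t/10)\,10^{|v|}\kappa_{t-1} & \text{if $t$ is even}.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:faithful}
Consider a valid strategy for $\A^r_\M$ and its play without tests. At every time $t\ge1$, up to and including the first visit to a final location, $a_t$ is the first digit of $V_t$ and
\begin{equation}\label{eq:inv}
|\theta_t-[s_t]|\le4\cdot10^{-12}.
\end{equation}
\end{lemma}

\begin{proof}
The word $V_t$ is non-empty, so the claim on $a_t$ follows from \eqref{eq:inv} and Lemma~\ref{lem:game}(1). For $t=1,2$, inequality \eqref{eq:inv} follows from Lemma~\ref{lem:sound}(2). Let $t\ge3$ and assume the result for all earlier times. The stored type and the word $s_t$ are then the correct ones. The sign test gives $\kappa_t\ge0$, and \eqref{eq:slow} holds.

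If $t$ is odd, then $\kappa_{t-1}=\theta_{t-2}-\theta_{t-1}$ is within $8\cdot10^{-12}$ of $[00v01]=[v01]/100$. Since $|m_t-1000|\le10^{-4}$, we obtain
\begin{equation}\label{eq:bound}
\big|(m_t/10)\,\kappa_{t-1}-[v]-10^{-|v|-2}\big|\le2\cdot10^{-8}.
\end{equation}
Therefore $\kappa_t\le0.12$. As $|\theta_{t-1}|\le4\cdot10^{-12}$, equation \eqref{eq:theta} gives $-10^4\le\theta_t\le0.011$.

If $t$ is even, the previous case gives $\kappa_{t-1}\le0.12$. Hence $\kappa_t\le2\cdot10^5$, and $-10^6\le\theta_t\le0.002$.

Now apply Lemma~\ref{lem:sound}(2) to $\Lg_t$. In the first alternative, there is a word $V'$ of the type of $V_t$ such that
\begin{equation}\label{eq:read}
|y_t-[V's_t]|\le4\cdot10^{-12-|V'|},
\end{equation}
and so $|y_t-[V']|\le0.01\cdot10^{-|V'|}$. In the second, $y_t=[V']$ for an infinite word $V'$. The suffix $s_t0^{12}$ has a fixed length, so every finite prefix of $V'$ is then a prefix of a word of the type of $V_t$. In both cases, Lemma~\ref{lem:type} gives $V'=V_t$. Thus only the first alternative occurs, and \eqref{eq:read} is \eqref{eq:inv}.
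\end{proof}

The reading test restores the same accuracy at every step. This is why errors do not accumulate, and why one value of $\eta$ suffices for computations of any length.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take the functions $h_i$ and the number $\nu$ of Section~\ref{sec:regions}, and any $\nu$-close model.

We first construct a valid strategy for $\A^r_\M$. In the main phase, the controller takes $y_t=[V_ts_t]$ and announces the first digit of $V_t$. This is possible by Lemma~\ref{lem:game}(3). Then $\theta_t=[s_t]$, and \eqref{eq:theta} gives
$$
\kappa_t=[v]+10^{-|v|}[s_t]\quad(t\text{ odd}),\qquad \kappa_t=[s_{t-1}]\quad(t\text{ even}).
$$
These numbers are positive. For odd $t\ge3$, inequality \eqref{eq:slow} holds strictly by \eqref{eq:bound}, because $10^{-|v|}(0.01-[s_t])>8\cdot10^{-7}$. For even $t\ge4$, it holds strictly because $\kappa_t\le10^{|v|}\kappa_{t-1}$. When a test is launched, the controller follows Lemma~\ref{lem:complete} with $\omega=V_ts_t000\dots$. The resulting strategy is valid, and all states lie in the interior of the sets defined by their guards.

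Suppose that $\M$ halts. The main phase of this strategy is then finite, so there are only finitely many plays, and each of them reaches a target. Thus $\A^r_\M$ is realizable. Only finitely many states are visited up to the targets, so the same strategy realizes $(C_\varepsilon(O_s),C_\varepsilon(O_t))$ for some $\varepsilon>0$.

Conversely, a strategy that realizes $\A^r_\M$ is valid, and its play without tests reaches a final location. By Lemma~\ref{lem:faithful}, the stored states are those of the true run. Hence $\M$ halts, and by Lemma~\ref{lem:queue} the play is at least as long as its computation. This proves (1).

If $\M$ does not halt, the strategy above never visits a final location, so it realizes $\A^s_\M$. Conversely, a strategy that realizes $\A^s_\M$ is valid for $\A^r_\M$ and never visits a final location. By Lemma~\ref{lem:faithful}, $\M$ does not halt. This proves (2).
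\end{proof}

\begin{remark}\label{rem:scope}
Three features of the perturbations matter. First, a perturbation is a change of model, and the strategy may depend on it. It is not a disturbance chosen during the play. Second, a region and its complement move together. The proof does not apply if each occurrence of a literal is perturbed separately, as in some notions of robustness for hybrid automata. Third, the perturbation is small with its derivatives. For the plant $f_0$ on a cube, regions that are unions of cells of a uniform grid admit a finite bisimulation, and such regions approximate any region in the Hausdorff distance.
\end{remark}

\section{Application to Abstraction-based Controller Design}\label{sec:app}

We first state what Theorem~\ref{th:main} implies for arbitrary synthesis methods. Let $\mathcal N$ be the set of models that are $\nu$-close to $(f,x^*,h)$.

\begin{corollary}\label{cor:alg}
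Under Assumption~\ref{as}, the following holds.
\begin{enumerate}
\item For every fixed model in $\mathcal N$, realizability is undecidable, both for safety tasks and for reachability tasks. Moreover, the set of realizable safety tasks is not recursively enumerable.
\item Consider a family of models in $\mathcal N$ indexed by finitely many real parameters. For almost every value of the parameters, both problems remain undecidable when the binary expansions of the parameters are given as an oracle.
\item Let $k$ affine functions be drawn independently from a distribution with full support. With probability tending to $1$ exponentially in $k$, both problems are undecidable for the plant $f$, the initial state $x^*$ and the resulting $k$ half-spaces.
\end{enumerate}
\end{corollary}

\begin{proof}
Item (1) is immediate from Theorem~\ref{th:main}. The reduction does not use the parameters, so an oracle that decides either problem also decides the halting problem. The oracles that compute a given non-computable set have measure zero~\cite{Sac63}, which gives (2). For (3), split the functions into disjoint groups of $2n+9$. Each group is within $\nu$ of $h$ with the same positive probability, independently of the others. One such group suffices, since a task may ignore the remaining regions.
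\end{proof}

By (1), no class of finite, mechanically checkable certificates can establish all the realizable safety tasks of any model in $\mathcal N$. This covers finite abstractions as well as algebraic descriptions of invariant sets.

We now consider the method of~\cite{Gir10}. Suppose that the plant is incrementally stable in the following strong sense: for some norm, the maps $\tilde f(\cdot,u)$ have a common Lipschitz constant $\beta<1$. Round each successor to a lattice, with error at most $(1-\beta)\varepsilon'$ in that norm, and keep the actions and locations unchanged. Pairs of states with the same location and at distance at most $\varepsilon'$ then form an approximate bisimulation, as in~\cite{PGT08,GPT10}. In this way we obtain, for every task and every $\varepsilon\in(0,1)$, an abstraction $T_2\sim_\varepsilon T$. We say that the method \emph{succeeds} on $T_2$ if the quantity $\hat J(x_0,z_0)$ of Theorem~\ref{th:girard} is finite.

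\begin{corollary}\label{cor:prec}
Under Assumption~\ref{as}, fix a model in $\mathcal N$ whose plant is incrementally stable in the sense above.
\begin{enumerate}
\item If $\A^r_\M$ is realizable, the method succeeds on every abstraction of small enough precision.
\item If the method succeeds for $\A^r_\M$ on any $T_2\sim_\varepsilon T$, then the number of states of $T_2$ with outputs in $C_\varepsilon(O_s)\setminus C_\varepsilon(O_t)$ is at least the running time of $\M$.
\item No algorithm assigns to each task a rational $\varepsilon\in(0,1)$ such that the method succeeds on the lattice abstraction of precision $\varepsilon$ whenever it succeeds at some precision.
\end{enumerate}
\end{corollary}

\begin{proof}
Item (1) follows from Theorem~\ref{th:main}(1) and the second inequality of Theorem~\ref{th:girard}. By the first inequality, if $\hat J$ is finite then $\M$ halts in at most $\hat J$ steps. By dynamic programming, each of the values $1,\dots,\hat J$ is the optimal entry time of some state of $T_2$, and these states have outputs in $C_\varepsilon(O_s)\setminus C_\varepsilon(O_t)$. This gives (2).

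The guards of the locations that are not targets confine the plant to a bounded set near $x^*$ until they are violated. Hence, for the lattice abstraction, the number of such states that can be reached without leaving $C_\varepsilon(O_s)\setminus C_\varepsilon(O_t)$ is at most $C|Z|\varepsilon^{-n}$, where $C$ depends only on the model. Indeed, each of them is within $\varepsilon$ of a state reached by the plant while satisfying the same guards. The states used for (2) can be chosen among these. An algorithm as in (3) would therefore give a computable bound on the running time of all halting machines, which is impossible.
\end{proof}

For illustration, consider a linear plant $x_{t+1}=Ax_t+Bu_t$ with $n\ge3$ and $u_t\in[-1,1]$, where $(A,B)$ is controllable and $A$ has spectral radius less than one. The simplest example is the delay line
$$
(x_1,x_2,x_3)\mapsto(x_2,x_3,u),
$$
whose state forgets the past in three steps. Assumption~\ref{as} holds at the origin, and all nearby linear plants are incrementally stable. Both corollaries therefore apply to an open set of matrices and half-spaces. Of the fifteen half-spaces used when $n=3$, eleven are bounded by hyperplanes on which one Brunovsky coordinate is constant. This is the kind of region that leads to finite bisimulations~\cite{TP06}. The remaining four are bounded by parallel planes.

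\section{Conclusion}

In this paper, we proved that reactive controller synthesis, for safety as well as reachability, is undecidable on $C^2$-open sets of models. Such a set exists around every single-input plant of dimension at least three with a controllable equilibrium, for suitable regions and, if necessary, a smaller input range. For these specifications, the robustness assumption that accompanies abstraction-based synthesis cannot be replaced by genericity of the model, even under incremental stability. Our construction uses one continuous input and the discrete choices of an environment. It leaves open the cases of plants with several inputs, of switched systems with finitely many modes, and of specifications without an adversary.

\begin{thebibliography}{HKPV98}

\bibitem[AB01]{AB01} E.~Asarin and A.~Bouajjani. Perturbed Turing machines and hybrid systems. In \emph{IEEE Symposium on Logic in Computer Science}, 2001.

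\bibitem[BBR05]{BBR05} T.~Brihaye, V.~Bruy\`ere, and J.-F. Raskin. On optimal timed strategies. In \emph{Formal Modeling and Analysis of Timed Systems}, 2005.

\bibitem[Fr\"a99]{Fra99} M.~Fr\"anzle. Analysis of hybrid systems: an ounce of realism can save an infinity of states. In \emph{Computer Science Logic}, 1999.

\bibitem[GCB08]{GCB08} D.~S. Gra\c{c}a, M.~L. Campagnolo, and J.~Buescu. Computability with polynomial differential equations. \emph{Advances in Applied Mathematics}, 40, 2008.

\bibitem[Gir10]{Gir10} A.~Girard. Controller synthesis for safety and reachability via approximate bisimulation. arXiv:1010.4672, 2010.

\bibitem[GP07]{GP07} A.~Girard and G.~J. Pappas. Approximation metrics for discrete and continuous systems. \emph{IEEE Transactions on Automatic Control}, 52, 2007.

\bibitem[GPT10]{GPT10} A.~Girard, G.~Pola, and P.~Tabuada. Approximately bisimilar symbolic models for incrementally stable switched systems. \emph{IEEE Transactions on Automatic Control}, 55, 2010.

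\bibitem[HKPV98]{HKPV98} T.~A. Henzinger, P.~W. Kopke, A.~Puri, and P.~Varaiya. What's decidable about hybrid automata? \emph{Journal of Computer and System Sciences}, 57, 1998.

\bibitem[HPS77]{HPS77} M.~W. Hirsch, C.~C. Pugh, and M.~Shub. \emph{Invariant Manifolds}. Lecture Notes in Mathematics 583. Springer, 1977.

\bibitem[HR00]{HR00} T.~A. Henzinger and J.-F. Raskin. Robust undecidability of timed and hybrid systems. In \emph{Hybrid Systems: Computation and Control}, 2000.

\bibitem[KCG94]{KCG94} P.~Koiran, M.~Cosnard, and M.~Garzon. Computability with low-dimensional dynamical systems. \emph{Theoretical Computer Science}, 132, 1994.

\bibitem[Liu17]{Liu17} J.~Liu. Robust abstractions for control synthesis: completeness via robustness for linear-time properties. In \emph{Hybrid Systems: Computation and Control}, 2017.

\bibitem[Min67]{Min67} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

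\bibitem[Moo91]{Moo91} C.~Moore. Generalized shifts: unpredictability and undecidability in dynamical systems. \emph{Nonlinearity}, 4, 1991.

\bibitem[NT26]{NT26} E.~Neumann and M.~Tembo. Termination of real linear loops. arXiv:2605.00947, 2026.

\bibitem[PGT08]{PGT08} G.~Pola, A.~Girard, and P.~Tabuada. Approximately bisimilar symbolic models for nonlinear control systems. \emph{Automatica}, 44, 2008.

\bibitem[Rat14]{Rat14} S.~Ratschan. Safety verification of non-linear hybrid systems is quasi-decidable. \emph{Formal Methods in System Design}, 44, 2014.

\bibitem[Sac63]{Sac63} G.~E. Sacks. \emph{Degrees of Unsolvability}. Princeton University Press, 1963.

\bibitem[Shu69]{Shu69} M.~Shub. Endomorphisms of compact differentiable manifolds. \emph{American Journal of Mathematics}, 91, 1969.

\bibitem[TP06]{TP06} P.~Tabuada and G.~J. Pappas. Linear time logic control of discrete-time linear systems. \emph{IEEE Transactions on Automatic Control}, 51, 2006.

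\end{thebibliography}

\end{document}
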